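# Single Index Models with Arbitrary Structure: The Low-Degree Sample Threshold and Algorithms That Attain It

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of a unit vector $\beta^*$, known to lie in a compact set $\mathcal K\subset\mathbb R^d$, from $n$ samples of a single index model with standard Gaussian covariates and a known link. For every $\mathcal K$, link and fixed degree $D$, we give a formula for the sample size at which squared correlation $\rho$ becomes attainable. The formula uses only the Hermite spectrum of the link and the performance of degree-$D$ polynomials at denoising elements of $\mathcal K$.

A logarithmic factor below this threshold, degree-$D$ polynomial estimators have squared correlation $O(\rho)$ under some prior on $\mathcal K$, provided $\rho\le c/\log(nd)$. A polylogarithmic factor above it, when it is nonzero, a polynomial-time algorithm attains $(1-\epsilon)\rho$. The algorithm needs polynomially many precomputed numbers about $\mathcal K$ or, for a random signal, polynomially many example signals.

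It follows that a link of order $k$ costs at most the $k$-th power of the low-degree linear sample size, up to logarithms, for every structure. For group-sparse vectors, we show that signals of different orders can together be polynomially more useful than either one alone.

## 1 Introduction

In a single index model, the response $Y$ depends on a Gaussian covariate $X\in\mathbb R^d$ only through $X^\top\beta^*$. If $Y$ is well correlated with $X^\top\beta^*$, the link can be treated as noise, and one theory covers general constraints on $\beta^*$ [15]. If the correlation is weak or absent, computational thresholds have been found one structure at a time.

Wang, Yang and Wang [19] considered $s$-sparse vectors with $s\ll\sqrt d$. Their link mixes a first-order signal of strength $\alpha^2\gamma$ with a second-order signal of strength $\gamma^2$. Up to logarithms, they showed that efficient statistical query tests need
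$$\frac{s}{\alpha^2\gamma}\wedge\frac{s^2}{\gamma^2}\tag{1.1}$$
samples, and that this many suffice. For a link whose first signal has order $k\ge2$, later work found the thresholds $d^{k/2}$ without structure [8] and $s^k$ under such sparsity [7].

We ask what nonlinearity costs for *estimation* under an *arbitrary* constraint $\beta^*\in\mathcal K$. Testing lower bounds cannot settle this, because estimation can be harder than testing.

Our answer has two ingredients. The link enters through $\Lambda_D(c)=\sum_{k\le D}\lambda_k^2c^{k-1}$, where $\lambda_k^2$ is the strength of its order-$k$ signal. The set enters through $c_D(t)$, the squared correlation, or *overlap*, that degree-$D$ polynomials attain from the linear observation $N(\sqrt t\beta^*,I_d)$. The sample threshold for overlap $\rho$ is
$$n_D(\rho)=\sup\bigg\{\frac{t}{\Lambda_D\big(c_D(t)\vee 1/t\big)}\;:\;t\ge1/\rho,\ c_D(t)\le\rho\bigg\}.\tag{1.2}$$

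The formula can be read as follows. An estimate with overlap $c$ turns $n$ samples into a linear observation of strength about $n\Lambda_D(c)$, and denoising that observation gives a new estimate. This recursion alone predicts the wrong thresholds, such as $d$ for sparse phase retrieval and $d^{k-1}$ on the sphere. We show that one correction, replacing $c_D(t)$ by $c_D(t)\vee1/t$, repairs it for every set and every link.

Our contributions are threefold.

1. We prove that degree-$D$ polynomial estimators fail below (1.2), for $\rho\le c/\log(nd)$ (Theorem 3.2).
2. We attain (1.2) in polynomial time up to polylogarithmic factors, given the link and precomputed information about $\mathcal K$ (Theorem A.3). For a random signal, that information can be learned from examples (Corollary A.4). Neither bound assumes symmetry, convexity or independent coordinates.
3. We derive a universal $k$-th power law (Corollary 3.3) and find the threshold for sparse and group-sparse vectors (Theorem 3.4). The rule in (1.1), to use the better of the two signals, fails by a polynomial factor under group sparsity, even for the link of [19].

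Our lower bounds concern polynomial estimators. They do not rule out all efficient algorithms.

**Related Work.** Donoho, Johnstone and Montanari [9] related compressed sensing thresholds to minimax denoising, and (1.2) extends that idea to nonlinear links. The uncorrected recursion is a coarse form of state evolution for approximate message passing [3, 4].

Low-degree lower bounds for estimation were developed in [17, 18, 10] and compared with message passing in [13, 12]. These works treat specific priors built from independent variables. We share their use of orthogonal expansions, but we compare two experiments and so avoid computing with the prior. Moments of $\langle\beta,\beta'\rangle$ are known to govern testing for general priors [2, 6], and Lemma B.7 is a calculation of that kind.

Our initialization builds on tensor power iteration and partial traces [16, 11]. Gains from combining first-order and higher-order information were observed in tensor PCA with side information [16] and in semi-supervised classification [1].

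**Notation.** The norm $\|\cdot\|$ is the Euclidean norm of the entries of a vector, matrix or tensor. Unless other slots are specified, $A[B]$ contracts the first slots of $A$ with $B$. The constant $C$ depends only on parameters declared fixed. Asymptotics are for $d\to\infty$, and running time counts real arithmetic operations.

Let $h_k$ be the orthonormal Hermite polynomials. Let $H_k(x)$ be the symmetric tensor with $\langle u^{\otimes k},H_k(x)\rangle=h_k(u^\top x)$ for unit $u$. We use the following standard facts [14], where $g\sim N(0,I_d)$. The variables $\langle A,H_k(g)\rangle$ are orthogonal across $k$, and have second moment $\|A\|^2$ for symmetric $A$. For a vector-valued polynomial $P$ of degree at most $D$,
$$P(g)=\sum_j\frac{\langle\mathbb E\nabla^jP(g),H_j(g)\rangle}{\sqrt{j!}},\qquad \mathbb EH_j(g+v)=\frac{v^{\otimes j}}{\sqrt{j!}},\qquad \mathbb E\|P(g)\|^4\le9^D\big(\mathbb E\|P(g)\|^2\big)^2.\tag{1.3}$$

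## 2 Background

### 2.1 Single Index Model

Let $\mathcal K$ be a nonempty compact subset of the unit sphere, and let $\beta^*\in\mathcal K$. We observe $n$ independent copies of $(Y,X)$, where
$$X\sim N(0,I_d),\qquad Z=X^\top\beta^*,\qquad Y\mid X\sim \mathsf P(\cdot\mid Z).$$
The link $\mathsf P$ is any Markov kernel on $\mathbb R$. It may be noiseless and may depend on $d$. Define
$$\zeta_k(y)=\mathbb E[h_k(Z)\mid Y=y],\qquad\lambda_k^2=\mathbb E\zeta_k(Y)^2\le1,\qquad\Lambda_D(c)=\sum_{k=1}^D\lambda_k^2c^{k-1}.$$
The first $k\ge1$ with $\lambda_k\ne0$ is the generative exponent of [8]. Our algorithms are given the numbers $\lambda_k$ and can evaluate the functions $\zeta_k$.

For a unit vector $\beta$, let $H_k^\perp(x)$ be the Hermite tensor of the projection of $x$ onto $\beta^\perp$, formed within that subspace. For symmetric $A$,
$$\langle A,H_k(x)\rangle=\sum_{j=0}^k\binom kj^{1/2}h_j(\beta^\top x)\,\big\langle A[\beta^{\otimes j}],H^\perp_{k-j}(x)\big\rangle.\tag{2.1}$$
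This yields the order-$k$ Stein identity
$$\mathbb E[H_k(X)\mid Y]=\zeta_k(Y)\,\beta^{*\otimes k}.\tag{2.2}$$

After rescaling, the link used for the lower bounds of [19] is
$$Y=\xi\sqrt\gamma\,Z+\sqrt{1-\gamma}\,Z',\tag{2.3}$$
where $Z'$ is an independent standard Gaussian and $\xi$ is an independent sign with mean $\alpha$. For this link, $\lambda_k^2=\alpha^2\gamma^k$ for odd $k$ and $\lambda_k^2=\gamma^k$ for even $k$.

### 2.2 Polynomial Estimators

**Definition 2.1.** Let $\beta^*$ have prior $\pi$, and write $\mathbf Y=(Y_1,\dots,Y_n)$. The *degree-$D$ overlap* is
$$\mathrm{Ov}_D(\pi)=\sup_G\frac{\mathbb E[\langle G,\beta^*\rangle^2\mid\mathbf Y]}{\mathbb E[\|G\|^2\mid\mathbf Y]}.$$
Here $G$ ranges over $\mathbb R^d$-valued polynomials of degree at most $D$ in $(X_1,\dots,X_n)$ for which the denominator is positive.

The coefficients of $G$ may depend arbitrarily on $\mathbf Y$. The square in the numerator keeps the definition meaningful when the sign of $\beta^*$ is not identifiable.

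**Definition 2.2.** Let $V=\sqrt t\beta+g$, with independent $\beta\sim\pi$ and $g\sim N(0,I_d)$. Set
$$c_D(\pi,t)=\sup_{G\ne0,\ \deg G\le D}\frac{\mathbb E\langle G(V),\beta\rangle^2}{\mathbb E\|G(V)\|^2},\qquad c_D(t)=\inf_{\pi\text{ on }\mathcal K}c_D(\pi,t).$$
We call $c_D$ the *denoising curve* of $\mathcal K$. For $\rho\in(0,1)$, we define $n_D(\rho)$ by (1.2), with $\sup\emptyset=0$.

The curve is nondecreasing in $t$. Indeed, a weaker observation is an affine function of a stronger one once the added noise is conditioned on. Taking $G(V)=V$ gives
$$c_D(t)\ge(t+1)/(t+d).\tag{2.4}$$

## 3 Main Results

### 3.1 Lower Bounds

Our first result compares the single index model with one linear observation. It applies to every prior, and the degree may grow with $d$.

**Proposition 3.1.** There is an absolute constant $C_0$ with the following property. Let $\pi$ be a prior on the unit sphere, $D\ge1$, $t>0$ and $\bar c=c_D(\pi,t)\vee1/t$. If $C_0D^3(D+\log(nd))\,\bar c\le1$, then
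$$\mathbb P\big(\mathrm{Ov}_D(\pi)>24D\bar c\big)\le\frac{2nD^3\Lambda_D(6D\bar c)}{t}+\frac1d.$$

*Proof.* The argument is in §B.1. □

**Theorem 3.2.** Fix $D$. There is a constant $C$ such that the following holds for every $\mathcal K$ and every link. If
$$\rho\le\frac1{C\log(nd)}\quad\text{and}\quad n\le\frac{n_D(\rho)}{\log d},$$
then some prior $\pi$ on $\mathcal K$ satisfies $\mathrm{Ov}_D(\pi)\le48D\rho$ with probability at least $1-C/\log d$.

*Proof.* The argument is in §B.2. □

Theorem A.3 gives the matching algorithm. When $n_D(\rho)>0$, it attains overlap $(1-\epsilon)\rho$ from $n_D(\rho)\log^C(nd)$ samples.

### 3.2 Implications for Structured Estimation

Let $t_\rho=\sup\{t:c_D(t)\le\rho\}\vee1/\rho$. For a fixed link with $\lambda_1\neq0$, the threshold $n_D(\rho)$ is of order $t_\rho$ whenever it is nonzero. Thus $t_\rho$ is the low-degree sample size of the linear problem.

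**Corollary 3.3.** Fix $D$ and $\epsilon\in(0,1/2)$, and let $\rho\le1-\epsilon$ and $k\le D$. For every $\mathcal K$, the algorithm of Theorem A.3 attains overlap $(1-\epsilon)\rho$ with probability $1-o(1)$ if
$$n\ge\log^C(nd)\cdot t_\rho^{\,k}/\lambda_k^2.$$

*Proof.* We have $t/\Lambda_D(c\vee1/t)\le t^k/\lambda_k^2$ for all $c\ge0$. Hence both terms of the maximum in (A.2) are at most $t_\rho^k/\lambda_k^2$. □

So no structure pays more for a second-order link than the squaring seen in (1.1).

We next treat a concrete family. Split the $d=pb$ coordinates into $p$ groups of size $b$. Let $\mathcal K_{s,b}$ be the set of unit vectors supported on at most $s\le p$ groups. For a fixed integer $K$, define
$$c_*(t)=\begin{cases}t/d,&t\le s\sqrt b,\\ t/(sb),&s\sqrt b<t\le sb,\end{cases}\qquad n_*=\sup_{0<t\le sb}\frac t{\Lambda_K\big(c_*(t)\vee1/t\big)}.$$

**Theorem 3.4.** Fix $K$ and $\epsilon\in(0,1/2)$. Assume that $sb\ge d^\epsilon$, that $n_*\le d^{1/\epsilon}$, and that $\sup_k\lambda_k\le\epsilon^{-1}\max_{k\le K}\lambda_k$.

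(i) If $n\ge d^\epsilon n_*$, a polynomial-time algorithm with no precomputed input attains overlap $1-\epsilon$ with probability $1-o(1)$, for every $\beta^*\in\mathcal K_{s,b}$.

(ii) If $n\le d^{-\epsilon}n_*$ and $D=d^{o(1)}$, some prior on $\mathcal K_{s,b}$ satisfies $\mathrm{Ov}_D(\pi)\le d^{-\Omega(1)}$ with probability $1-o(1)$.

*Proof.* The argument is in §D, where we also derive (3.1) and (3.2). □

For sparse vectors ($b=1$), the threshold is
$$n_*\asymp\frac s{\lambda_1^2}\ \wedge\ \min_{2\le k\le K}\frac{(s\wedge\sqrt d)^k}{\lambda_k^2}\ \wedge\ \min_{3\le k\le K}\frac d{(\lambda_1^{k-2}\lambda_k)^{2/(k-1)}}.\tag{3.1}$$
This contains (1.1) and the exponents of [8, 7]. The last term comes from using two orders together.

For the link (2.3) and groups with $s^2\le p$, the threshold is
$$n_*\asymp\bigg(\frac{s\sqrt b}{\alpha^2\gamma}\wedge\frac{s^2b}{\gamma^2}\bigg)\vee\frac{sb}{\alpha^2\gamma+\gamma^2}.\tag{3.2}$$
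For example, take $\gamma=1/2$, $\alpha^2=1/s$ and $b=s^2$. Keeping only $\lambda_1$ or only $\lambda_2$ in the formula gives order $s^4$. With both, the threshold is of order $s^3$. The first-order signal locates the active groups, and the second-order signal estimates their contents.

## A Upper Bounds

We first build an algorithm from arbitrary denoisers, which need not be polynomials. We then specialize it to match Theorem 3.2.

**Definition A.1.** A *$q$-detector* of order $T$ is a unit tensor $M$ with $|\langle M,\beta^{\otimes T}\rangle|\ge q^{T/2}$ for all $\beta\in\mathcal K$.

A *$(t,c)$-denoiser* is a randomized algorithm that maps $V\in\mathbb R^d$ to a list of unit vectors in time $d^{O(1)}$. For every $\beta\in\mathcal K$ and $V\sim N(\sqrt t\beta,I_d)$, the list must contain some $u$ with $(u^\top\beta)^2\ge c$, with probability at least a fixed $p_0>0$.

**Theorem A.2.** Fix $K$, $T$ and $\epsilon\in(0,1/2)$. Suppose we are given a $q$-detector of order $T$ and $(t_j,c_j)$-denoisers for $1\le j\le J$. Assume that $J\le\log^2d$, $t_j\ge1$ and $c_j\ge q$, and set $c_0=q$. If
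$$n\ge\log^C(nd)\cdot\max\bigg\{\frac1{q\Lambda_K(q)},\ \max_{1\le j\le J}\frac{t_j}{\Lambda_K(c_{j-1})}\bigg\},\tag{A.1}$$
then an algorithm running in time $(nd)^C$ returns a unit vector $\hat\beta$ with $(\hat\beta^\top\beta^*)^2\ge(1-\epsilon)c_J$. It succeeds with probability $1-o(1)$, uniformly over $\beta^*\in\mathcal K$.

*Proof.* The argument is in §B.3. □

**Theorem A.3.** Fix $D$ and $\epsilon\in(0,1/2)$, and let $\rho\le1-\epsilon$. For every $\mathcal K$ and every link, suppose that
$$n\ge\log^C(nd)\cdot\max\Big\{n_D(\rho),\ \frac1{\rho\Lambda_D(\rho)}\Big\}.\tag{A.2}$$
Then an algorithm running in time $(nd)^C$ attains $(\hat\beta^\top\beta^*)^2\ge(1-\epsilon)\rho$ with probability $1-o(1)$, uniformly over $\beta^*\in\mathcal K$. It uses $d^C$ precomputed numbers that depend only on $\mathcal K$, $\rho$ and $D$.

*Proof.* The argument is in §B.4. □

The second term in (A.2) matters only when the range in (1.2) is empty. Every $t$ in that range contributes at least $1/(\rho\Lambda_D(\rho))$ to the supremum.

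**Corollary A.4.** Let $\beta^*$ be drawn from an arbitrary distribution $\pi$ on $\mathcal K$. Then Theorem A.3 holds with the precomputed numbers replaced by $d^C$ independent draws from $\pi$. The success probability is now also over these draws and $\beta^*$.

*Proof.* The argument is in §B.5. □

## B Proof of Main Results

Throughout the proofs, we write $\beta$ for $\beta^*$.

### B.1 Proof of Proposition 3.1

For a tensor-valued polynomial $F$ on $\mathbb R^d$, define
$$\|F\|_\pi^2=\mathbb E_\pi\|F(\beta)\|^2,\qquad\|F\|_t^2=\sum_{j\ge0}\frac{t^{-j}}{j!}\|\nabla^jF\|_\pi^2.$$
For a family of polynomials, we add the squared norms. By the definition,
$$\|F\|_t^2\le\|F\|_\pi^2+t^{-1}\|\nabla F\|_t^2.\tag{B.1}$$
Set $\kappa^2=6D\bar c$. The prior enters the proof only through the next lemma.

**Lemma B.1.** Let $\deg F\le D$, and let $F[\beta]$ be the polynomial obtained by contracting any one slot of $F(\beta)$ with $\beta$. Then $\|F[\beta]\|_t\le\kappa\|F\|_t$.

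*Proof.* The argument is in §C.1. □

**Typical responses.** Write $\zeta_{ik}=\zeta_k(Y_i)$ and
$$S=\sum_{i\le n}\sum_{k\le D}k^2\zeta_{ik}^2\kappa^{2k-2}.$$
Since $\mathbb ES\le nD^2\Lambda_D(\kappa^2)$, the event $DS\le t/2$ fails with probability at most $2nD^3\Lambda_D(\kappa^2)/t$.

Let $\nu=D+\lceil\log(nd)\rceil$. We have $\mathbb E(1+Z^2)^\nu\le(2\nu)^\nu$. By Markov's inequality, $\mathbb E[(1+Z_i^2)^\nu\mid Y_i]\le(2e\nu)^\nu$ for all $i$, except with probability $1/d$. Since $h_j(z)^2\le4^j(1+z^2)^j$, Jensen's inequality then gives
$$\mathbb E[h_j(Z_i)^2\mid Y_i]\le R^j\quad\text{for all }i\le n,\ j\le D,\qquad R=8e\nu.\tag{B.2}$$
For large $C_0$, the hypothesis implies $D^2R\kappa^2\le1/100$.

We condition on responses for which both events hold. The responses are independent of $\beta$, so its law remains $\pi$.

**Expansion of an estimator.** Let $G$ have degree at most $D$. Write
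$$G=\sum_{|\mathbf a|\le D}\Big\langle A_{\mathbf a},\bigotimes_iH_{a_i}(X_i)\Big\rangle,\qquad\mathbf a\in\mathbb N^n.$$
Each $A_{\mathbf a}$ has one output slot and a symmetric block of $a_i$ slots for each sample $i$. By (2.2), the tensor $\tilde H_{ik}=H_k(X_i)-\zeta_{ik}\beta^{\otimes k}$ is centered given $(\mathbf Y,\beta)$. Substituting gives
$$G=\sum_{\mathbf a}\Big\langle B_{\mathbf a}(\beta),\bigotimes_{i:a_i>0}\tilde H_{ia_i}\Big\rangle,\qquad B_{\mathbf a}(\beta)=\sum_{\mathbf b}\Big(\prod_{i:b_i>0}\zeta_{ib_i}\Big)A_{\mathbf a+\mathbf b}[\beta^{\otimes|\mathbf b|}].\tag{B.3}$$
In the second sum, the support of $\mathbf b$ is disjoint from that of $\mathbf a$, and the blocks of $\mathbf b$ are contracted. Thus $B_{\mathbf a}$ is a polynomial on $\mathbb R^d$ of degree at most $D-|\mathbf a|$. Write $B=(B_{\mathbf a})$.

Differentiating (B.3) gives the identity
$$\nabla B_{\mathbf a}=\sum_{i:a_i=0}\ \sum_{k\le D-|\mathbf a|}k\,\zeta_{ik}\,B_{\mathbf a+k\mathbf e_i}[\beta^{\otimes(k-1)}],$$
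where the contraction is in block $i$. Apply Lemma B.1 to each of the $k-1$ contractions, which all act on polynomials of degree at most $D$. By the Cauchy–Schwarz inequality,
$$\|\nabla B_{\mathbf a}\|_t^2\le S\sum_{i:a_i=0}\sum_k\|B_{\mathbf a+k\mathbf e_i}\|_t^2.$$
Now sum over $\mathbf a$. Each multi-index appears at most $D$ times on the right, so $\|\nabla B\|_t^2\le DS\|B\|_t^2\le(t/2)\|B\|_t^2$. With (B.1), this yields
$$\|B\|_t^2\le2\|B\|_\pi^2.\tag{B.4}$$

**Lemma B.2.** Assume (B.2) and $D^2R\kappa^2\le1/100$. Conditionally on $\mathbf Y$,
$$\big(\mathbb E\|G\|^2\big)^{1/2}\ge\Big(\|B\|_\pi^2-\frac{\|B\|_t^2}{100}\Big)_+^{1/2}-\frac{\|B\|_t}9,\qquad\big(\mathbb E\langle G,\beta\rangle^2\big)^{1/2}\le\frac{10}9\kappa\|B\|_t.$$

*Proof.* The argument is in §C.2. □

By (B.4), the first quantity is at least $0.8\|B\|_\pi$ and the second is at most $1.6\kappa\|B\|_\pi$. Hence $\mathrm{Ov}_D(\pi)\le4\kappa^2=24D\bar c$. □

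### B.2 Proof of Theorem 3.2

Choose $t$ in the range of (1.2) with $t/\Lambda_D(c_D(t)\vee1/t)\ge(n\log d)/2$. Choose a prior with $c_D(\pi,t)\le2c_D(t)$. Then
$$\bar c\le2\big(c_D(t)\vee1/t\big)\le2\rho,$$
so Proposition 3.1 applies. Since $\Lambda_D(xc)\le x^{D-1}\Lambda_D(c)$ for $x\ge1$, its failure probability is at most $C/\log d$. □

### B.3 Proof of Theorem A.2

Split the data into $C\log^3(nd)$ batches of equal size $m$. Every step below uses fresh batches.

**Lemma B.3.** Let $k\le K$ and $\lambda_k^2\ge1/n$. There is $\ell\le C\log^K(nd)$ such that every polynomial $P$ of degree at most $k$ satisfies
$$\mathbb E[\zeta_k(Y)^2P(X)^2]\le\ell\,\lambda_k^2\,\mathbb EP(X)^2.$$

*Proof.* The argument is in §C.3. □

Set $\sigma_k^2=\ell/(m\lambda_k^2)$. By (2.2) and Lemma B.3, the batch average
$$\hat T_k=\frac1{m\lambda_k^2}\sum_i\zeta_k(Y_i)H_k(X_i)$$
has mean $\beta^{\otimes k}$, and $\operatorname{Var}\langle A,\hat T_k\rangle\le\sigma_k^2\|A\|^2$ for all $A$.

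We call $\beta^{\otimes k}+E+\sigma W$ an *order-$k$ probe with noise $\sigma$* if $E$ is centered with covariance at most $\sigma^2I$ and $W$ is an independent tensor of independent standard Gaussians. Adding Gaussian noise to $\hat T_k$ gives a probe with noise $\sigma_k$.

**Lemma B.4.** There is $L_1=\log^Cd$ with the following property. Given a $q$-detector and $O(\log d)$ independent order-$k$ probes with noise at most $q^{k/2}/L_1$, one can compute a list of unit vectors in time $d^C$. With probability $1-o(1)$, the list contains some $u$ with $(u^\top\beta)^2\ge q/L_1$.

*Proof.* The argument is in §C.4. □

**Lemma B.5.** Let $u$ be a unit vector with $r=u^\top\beta\ne0$. Given $u$, a guess $r'\neq0$, a number $t\ge1$ and one batch, one can compute a vector whose law is within total variation distance
$$C\sqrt t\,\big(|r/r'-1|+\sigma_k/|r|^{k-1}\big)$$
of $N(\sqrt t\beta,I_d)$.

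*Proof.* The argument is in §C.5. □

**Initialization.** Choose $k$ with $\lambda_k^2q^{k-1}\ge\Lambda_K(q)/K$. If the exponent in (A.1) is large enough, then $\lambda_k^2\ge1/n$ and
$$\sigma_k\le\frac\epsilon8\cdot\frac{q^{k/2}}{L_1^{K}}.\tag{B.5}$$
Lemma B.4 therefore gives an initial list.

**Selection.** Given a list of size $(nd)^C$, estimate $(u^\top\beta)^k$ for each member by the median of $\langle u^{\otimes k},\hat T_k\rangle$ over $C\log(nd)$ batches. With probability at least $1-1/d$, all errors are at most $2\sigma_k$. Keep the member whose estimate is largest in absolute value. By (B.5), if some member has overlap $c\ge q/L_1$, then the selected one has overlap at least $(1-\epsilon)c$.

**Iteration.** Suppose that the current vector has $r^2\ge c_{j-1}/(2L_1)$. For $j=1$, this holds after selecting from the initial list. Choose $k'$ with $\lambda_{k'}^2c_{j-1}^{k'-1}\ge\Lambda_K(c_{j-1})/K$. By (A.1), we have $\lambda_{k'}^2\ge1/n$ and $\sqrt{t_j}\,\sigma_{k'}/|r|^{k'-1}=o(1)$.

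Try every guess $r'$ on a grid in $[-1,1]$ of spacing $1/(n^2d)$. Condition (A.1) forces $t_j\le Kn$ and $q\ge1/(Kn)$, so some guess has $\sqrt{t_j}\,|r/r'-1|=o(1)$. For that guess, Lemma B.5 produces an input on which the $j$-th denoiser succeeds with probability at least $p_0/2$.

Repeat this on $C\log d$ batches, merge the lists, and select. With probability at least $1-2/d$, the new vector has overlap at least $(1-\epsilon)c_j$. A union bound over the $J$ rounds completes the proof. □

### B.4 Proof of Theorem A.3

The denoising curve supplies both inputs of Theorem A.2.

**Lemma B.6.** For every $t>0$ and fixed $\epsilon\in(0,1)$, there is a $(t,(1-\epsilon)c_D(t))$-denoiser that is described by $d^{O(D)}$ numbers.

*Proof.* The argument is in §C.6. □

**Lemma B.7.** If $c_D(t)\ge1/t$, there is a $q$-detector of order $2D+2$ with $q=1/(16\cdot9^Dt)$.

*Proof.* The argument is in §C.7. □

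Let $t_1$ be the first point of the grid $\{2^i/\rho:i\ge0\}$ with $c_D(t_1)>1/t_1$. Put $t_j=2^{j-1}t_1$, and let $J$ be the first index with $c_D(t_J)>\rho$. By (2.4), $J=O(\log d)$. The two lemmas provide a detector and denoisers with
$$q=1/(16\cdot9^Dt_1),\qquad c_j=(1-\epsilon/2)\,c_D(t_j)\ge q.$$

Let $N$ be the maximum in (A.2). We claim that $t_1/\Lambda_D(1/t_1)\le2^DN$. This is immediate if $t_1=1/\rho$. Otherwise $t=t_1/2$ satisfies $t\ge1/\rho$ and $c_D(t)\le1/t\le\rho$. Then $t/\Lambda_D(1/t)\le n_D(\rho)$, and the claim follows. Consequently $1/(q\Lambda_D(q))$ and $t_1/\Lambda_D(q)$ are at most $CN$.

For $j<J$, we have $1/t_j<c_D(t_j)\le\rho$, so $t_{j+1}/\Lambda_D(c_j)\le2^Dn_D(\rho)$. Hence (A.1) holds with $K=D$. Theorem A.2 with accuracy $\epsilon/2$ gives overlap at least $(1-\epsilon/2)^2\rho\ge(1-\epsilon)\rho$. □

### B.5 Proof of Corollary A.4

Let $\mathcal K'\subseteq\mathcal K$ be the set of draws. Its denoising curve is at least that of $\mathcal K$, so (A.2) also holds for $\mathcal K'$. We run the construction of §B.4 for $\mathcal K'$, and write $c_D$ for its curve.

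For a finite set, §C.6 is a semidefinite feasibility problem and §C.7 is a minimum-norm point problem. Both have polynomial size. Lowering the target values by a factor $1-\epsilon'$ leaves an inverse-polynomial margin. We can therefore compute these objects, and values $\hat c(t)\in[(1-\epsilon')c_D(t),c_D(t)]$, in polynomial time.

Define $t_1$ and $J$ by the tests $\hat c(t)>(1-\epsilon')/t$ and $\hat c(t)>(1-\epsilon')\rho$, and apply Lemma B.7 at $2t_1$. For a small constant $\epsilon'$, only the constants in §B.4 change.

The analysis uses each of these $O(\log d)$ objects through one inequality at the true $\beta$. That inequality says that the vector of monomials of $\beta$ of degree at most $2D+2$ lies in a halfspace. Such halfspaces have VC dimension $d^{O(D)}$. By [5], with $d^C$ draws and probability $1-o(1)$, every such halfspace containing all draws has $\pi$-measure at least $1-1/d$. So all the inequalities hold at $\beta$ with probability $1-o(1)$. □

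## C Proof of Lemmas

### C.1 Proof of Lemma B.1

Gaussian smoothing is invertible on polynomials of degree at most $D$. So there is such a polynomial $G$ with $\mathbb E_gG(\sqrt t\beta+g)=F(\beta)$ for all $\beta\in\mathbb R^d$. Then $\mathbb E_g\nabla^jG=t^{-j/2}\nabla^jF$, and (1.3) gives
$$\mathbb E\|G(V)\|^2=\|F\|_t^2,\qquad\mathbb E\|G(V)[\beta]\|^2=\sum_j\frac{t^{-j}}{j!}\big\|(\nabla^jF)[\beta]\big\|_\pi^2.$$
Apply Definition 2.2 for each value of the uncontracted indices of $G$. It shows that the second expression is at most $c_D(\pi,t)\|F\|_t^2$.

By the product rule, $\nabla^j(F[\beta])$ equals $(\nabla^jF)[\beta]$ plus $j$ copies of $\nabla^{j-1}F$ with permuted slots. These extra terms satisfy
$$\sum_{j=1}^{D+1}\frac{t^{-j}}{j!}\,j^2\|\nabla^{j-1}F\|_\pi^2\le\frac{D+1}t\|F\|_t^2.$$
The triangle inequality gives $\|F[\beta]\|_t\le(1+\sqrt{D+1})\sqrt{\bar c}\,\|F\|_t\le\kappa\|F\|_t$. □

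### C.2 Proof of Lemma B.2

Apply (2.1) to each block in (B.3). Centering changes only the term $j=k$, where $h_k(Z_i)$ becomes $h_k(Z_i)-\zeta_{ik}$. We obtain one term for each pair $\mathbf j\le\mathbf a$, where $j_i$ counts the slots of block $i$ contracted with $\beta$. Let $G^{(l)}$ be the sum of the terms with $|\mathbf j|=l$.

Given $(\mathbf Y,\beta)$, the samples are independent, and the part of $X_i$ orthogonal to $\beta$ is a standard Gaussian independent of $Z_i$. By (B.2) and Lemma B.1, a term of $G^{(l)}$ has second moment at most
$$\prod_i\binom{a_i}{j_i}\cdot R^l\kappa^{2l}\|B_{\mathbf a}\|_t^2.$$

Every factor attached to a sample in the support of $\mathbf a$ is centered. Hence two terms are orthogonal unless they have the same support of $\mathbf a$ and the same $\mathbf a-\mathbf j$. At most $D^l$ terms of $G^{(l)}$ share these data. Also,
$$\sum_{|\mathbf j|=l}\prod_i\binom{a_i}{j_i}=\binom{|\mathbf a|}l\le D^l.$$
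The Cauchy–Schwarz inequality now gives
$$\mathbb E\|G^{(l)}\|^2\le(D^2R\kappa^2)^l\|B\|_t^2\le100^{-l}\|B\|_t^2.\tag{C.1}$$

The second moment of $G^{(0)}$ equals the squared $\pi$-norm of $B$ after all data slots are projected onto $\beta^\perp$. There are at most $D$ such slots, and the projections commute. By Lemma B.1,
$$\mathbb E\|G^{(0)}\|^2\ge\|B\|_\pi^2-D\kappa^2\|B\|_t^2.$$
The first claim follows from the triangle inequality and (C.1) for $l\ge1$.

The variable $\langle G,\beta\rangle$ has the form (B.3), with the output slot of $B$ contracted with $\beta$. This extra contraction multiplies the bound (C.1) by $\kappa^2$. Every contraction still acts on a polynomial of degree at most $D$. Summing the square roots over $l\ge0$ gives the second claim. □

### C.3 Proof of Lemma B.3

Expanding $P$ in the $h_j(Z)$ and using the Cauchy–Schwarz inequality gives $\mathbb E[P(X)^2\mid Z]\le C(1+Z^2)^k\,\mathbb EP(X)^2$. Since $X$ and $Y$ are independent given $Z$, it suffices to bound $\mathbb E[\zeta_k(Y)^2(1+Z^2)^k]$.

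The event $Z^2\le C\log(nd)$ contributes at most $C\lambda_k^2\log^k(nd)$. Since $\mathbb E\zeta_k(Y)^4\le9^k$, the Cauchy–Schwarz inequality bounds the remaining contribution by $1/n\le\lambda_k^2$. □

### C.4 Proof of Lemma B.4

For a tensor $A$ of order $j$, write $\operatorname{cor}(A)=|\langle A,\beta^{\otimes j}\rangle|/\|A\|$, with $\operatorname{cor}(0)=0$. Set
$$\tau=\sqrt q,\qquad\delta=1/\log^2d,\qquad\theta=(\delta^3/2)^T.$$
We take $L_1$ large enough that the noise satisfies $\sigma\le\delta^3\theta\tau^k/4$.

**One probe.** Let $Q$ be a probe, and let $\mathsf L$ be a fixed linear map from tensors of order $k$ to tensors of order $j$. We claim that, with probability at least $1-2\delta$,
$$\operatorname{cor}(\mathsf LQ)\ge\delta^3\,\frac{|\langle\mathsf L\beta^{\otimes k},\beta^{\otimes j}\rangle|}{\|\mathsf L\beta^{\otimes k}\|+\sigma\|\mathsf L\|}.\tag{C.2}$$
We have $\mathbb E\|\mathsf LQ\|^2\le\|\mathsf L\beta^{\otimes k}\|^2+2\sigma^2\|\mathsf L\|^2$. So $\|\mathsf LQ\|$ exceeds $\delta^{-1}$ times the denominator with probability at most $\delta$.

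Let $x$ be the numerator and $s_0=\sigma\|\mathsf L^\top\beta^{\otimes j}\|$. The event $|\langle\mathsf LQ,\beta^{\otimes j}\rangle|<\delta^2x$ also has probability at most $\delta$. If $x\le s_0/\delta$, this follows from the density bound for the Gaussian part of $Q$. Otherwise it follows from Chebyshev's inequality. This proves (C.2).

**From the detector to order $k$.** Set $A_0=M^{\otimes k}$ and $A_{l+1}=A_l[Q_l]$ for $l<T-1$, using fresh probes. List all slices of all the $A_l$, where a slice fixes every index except the first $k$.

Suppose that no slice has correlation at least $\tau^k$. Summing squares over the slices gives $\|A_l[\beta^{\otimes k}]\|\le\tau^k\|A_l\|$. Since $\sigma\le\tau^k$, (C.2) yields
$$\operatorname{cor}(A_{l+1})\ge\frac{\delta^3}{2\tau^k}\operatorname{cor}(A_l).$$
As $\operatorname{cor}(A_0)\ge\tau^{kT}$, we get $\operatorname{cor}(A_{T-1})\ge\theta\tau^k$. In either case, the list contains an order-$k$ tensor $A$ with $\operatorname{cor}(A)\ge\theta\tau^k$. This settles the case $k=1$.

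**From order $k$ to a vector.** Let $k\ge2$. We run both procedures below on every listed tensor, and analyze them for $A$. Normalize $\|A\|=1$ and put $v=A[\beta^{\otimes(k-1)}]\in\mathbb R^d$.

*Case 1: $\|v\|\ge\tau^{k-1}$.* Then one of the $d$ slices of $A$ of order $k-1$ has correlation at least $\tau^{k-1}$. Call it $U$, normalize it, and put $a=\langle U,\beta^{\otimes(k-1)}\rangle$. For a fresh probe $Q$, the vector $Q[U]/a$ is an order-one probe with noise at most $\tau$.

The previous step with $k=1$ now gives a vector of correlation at least $\theta\tau$. That step is unchanged by rescaling the probes, so $a$ need not be known. The algorithm tries all $d$ slices.

*Case 2: $\|v\|<\tau^{k-1}$.* Starting from each coordinate vector, iterate $x_{l+1}=A[Q_l[x_l]]$ with fresh probes. The map $Q\mapsto A[Q[x_l]]$ has norm $\|x_l\|$ and sends $\beta^{\otimes k}$ to $(x_l^\top\beta)v$. With $r_l=\operatorname{cor}(x_l)$, (C.2) gives
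$$r_{l+1}\ge\frac{\delta^3\,r_l\,\theta\tau^k}{r_l\tau^{k-1}+\sigma}\ge\min\big\{\delta^3\theta\tau/2,\ 2r_l\big\}.$$
Some starting vector has $r_0\ge d^{-1/2}$. After $\lceil\log_2d\rceil$ steps, it reaches $r_l\ge\delta^3\theta\tau/2$.

In both cases, the final list contains a vector with overlap at least $q/L_1$, if $L_1$ is large enough. We applied (C.2) only along one branch, $O(\log d)$ times, and each map depended only on earlier probes. So the branches can share probes, and the failure probability is $O(1/\log d)$. □

### C.5 Proof of Lemma B.5

We may assume that the claimed bound is less than one. Choose a unit vector $e\perp u$ with $\beta\in\operatorname{span}(u,e)$. Define
$$w_i=\frac{\zeta_k(Y_i)\,h_{k-1}(u^\top X_i)}{m\sqrt k\,\lambda_k^2\,r'^{\,k-1}},\qquad\tilde\beta=r'u+\sum_iw_i(I-uu^\top)X_i.$$
The output is $V=\sqrt t\,\tilde\beta+(1-t\|w\|^2)_+^{1/2}\,g$, with a fresh standard Gaussian $g$.

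Let $\Pi$ be the projection onto $\operatorname{span}(u,e)$, and let $\Delta=\Pi\tilde\beta-\beta$. We have $h_{k-1}(u^\top x)\,e^\top x=\sqrt k\,\langle u^{\otimes(k-1)}\otimes e,H_k(x)\rangle$. Together with (2.2), this gives
$$\mathbb E\,\Pi\tilde\beta=r'u+(r/r')^{k-1}(\beta-ru).$$
By Lemma B.3,
$$\mathbb E\|\Delta\|\le C\big(|r/r'-1|+\sigma_k/|r|^{k-1}\big),\qquad\mathbb E\|w\|^2\le C\sigma_k^2/r^{2k-2}.$$

Condition on all $(Y_i,\Pi X_i)$. The remaining parts of the $X_i$ are independent standard Gaussians. So when $t\|w\|^2\le1$, the conditional law of $V$ is
$$N\big(\sqrt t(\beta+\Delta),\ I-t\|w\|^2\,\Pi\big).$$
Since $\Pi$ has rank two, its distance from $N(\sqrt t\beta,I)$ is at most $\sqrt t\|\Delta\|+Ct\|w\|^2$. This bound is trivial when $t\|w\|^2>1$. Taking expectations proves the lemma. □

### C.6 Proof of Lemma B.6

Let $c=c_D(t)$. Consider matrix-valued polynomials $G$ of degree at most $D$ with columns in $\mathbb R^d$. Let $\Gamma$ be the sum of the outer products of the coefficient vectors of the columns, normalized to trace one. The function
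$$\phi(\Gamma,\beta)=\mathbb E_g\|G(V)^\top\beta\|^2-c\,\mathbb E_g\|G(V)\|^2$$
is linear in $\Gamma$ and is a polynomial of degree at most $2D+2$ in $\beta$.

By Definition 2.2, $\max_\Gamma\mathbb E_\pi\phi\ge0$ for every prior on $\mathcal K$. The minimax theorem gives one $\Gamma$ with $\phi(\Gamma,\beta)\ge0$ for all $\beta\in\mathcal K$. The corresponding $G$ has $d^{O(D)}$ columns. The denoiser lists the normalized nonzero columns of $G(V)$.

Fix $\beta$. Let $W=\|G^\top\beta\|^2-(1-\epsilon)c\|G\|^2$ and $N=\mathbb E\|G^\top\beta\|^2>0$. By (1.3),
$$\epsilon N\le\mathbb EW\le\mathbb E\big[\|G^\top\beta\|^2\,\mathbb 1\{W>0\}\big]\le3^DN\,\mathbb P(W>0)^{1/2}.$$
Thus $W>0$ with probability at least $\epsilon^29^{-D}$. On that event, some column has overlap greater than $(1-\epsilon)c$. □

### C.7 Proof of Lemma B.7

Let $T=2D+2$. Suppose that some prior on $\mathcal K$ has $\|\mathbb E\beta^{\otimes T}\|<q^{T/2}$. For an independent copy $\beta'$, we have $\|\mathbb E\beta^{\otimes j}\|^2=\mathbb E\langle\beta,\beta'\rangle^j$. So Jensen's inequality gives $\|\mathbb E\beta^{\otimes j}\|\le q^{j/2}$ for all $j\le T$.

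Let $\deg G\le D$ and $\mathbb E\|G(g)\|^2=1$. By (1.3), the Hermite coefficients of $\|G\|^2$ and of $GG^\top$ have norm at most $3^D$. Since $\sqrt{tq}=3^{-D}/4$, the shift formula in (1.3) gives
$$\mathbb E\|G(V)\|^2\ge1-3^D\sum_{j\ge1}(tq)^{j/2}\ge\frac12,\qquad\mathbb E\langle G(V),\beta\rangle^2\le3^Dq\sum_{j\ge0}(tq)^{j/2}\le2\cdot3^Dq.$$
Hence $c_D(t)\le4\cdot3^Dq<1/t$, a contradiction.

It follows that the minimum-norm point $M_0$ of the convex hull of $\{\beta^{\otimes T}:\beta\in\mathcal K\}$ has $\|M_0\|\ge q^{T/2}$. By minimality, $\langle M_0,\beta^{\otimes T}\rangle\ge\|M_0\|^2$ on $\mathcal K$. So $M_0/\|M_0\|$ is a $q$-detector. □

## D Bounds for Group-Sparse Vectors

We prove Theorem 3.4. Set $t_0=s\sqrt b\wedge\sqrt d$ and $\eta=\epsilon/(4K)$. For $t\le t_0$, we have $c_*(t)\le1/t$. For $t>t_0$, we have $c_*(t)\ge1/t_0>1/t$. Also, $d^{\epsilon/2}\le t_0\le sb$.

### D.1 Proof of Theorem 3.4(i)

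**Detector.** Let $P_j$ be the coordinate projection onto group $j$, and let $T\ge1/\eta$ be a fixed even integer. The tensor $\sum_jP_j^{\otimes T/2}$ has norm $\sqrt p\,b^{T/4}$, and its inner product with $\beta^{\otimes T}$ is at least $s^{1-T/2}$. The tensor $I^{\otimes T/2}$ has norm $d^{T/4}$ and inner product one. After normalization, one of them is a $q$-detector with $q=d^{-\eta}/t_0$.

**Denoisers.** The vector $V/\|V\|$ has overlap at least $t/(t+2d)$ with probability at least $1/4$. Indeed, this holds when $g^\top\beta\ge0$ and the rest of $g$ has squared norm at most $2d$.

If $t\ge s\sqrt b\log^2d$, there is a second denoiser. Form the independent observations $V^\pm=(V\pm g')/\sqrt2$ with a fresh Gaussian $g'$. Keep the $s$ groups on which $V^+$ is largest, and output the normalized restriction of $V^-$ to them.

Let $\mu_j=t\|P_j\beta\|^2/2$. With probability $1-o(1)$, all groups satisfy
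$$\big|\,\|P_jV^+\|^2-b-\mu_j\big|\le\mu_j/2+C\sqrt b\log d.$$
So every group with $\mu_j>4C\sqrt b\log d$ beats all inactive groups and is kept. The kept groups carry $1-o(1)$ of the squared norm of $\beta$. Hence the output has overlap at least $(1-o(1))\,t/(t+8sb)$ with probability at least $1/5$.

**Schedule.** Let $\tau_j=2^jt_0\wedge sb$, and let $J-1$ be the first index with $\tau_{J-1}=sb$. Put $t_j=d^\eta\tau_{j-1}$. The two denoisers achieve $c_j=c_*(\tau_j)/3\ge q$ for $1\le j<J$, and $c_J=1-\epsilon/2$.

Every term of the maximum in (A.1) is at most $Cd^{K\eta}n_*=Cd^{\epsilon/4}n_*$. Theorem A.2 with accuracy $\epsilon/2$, applied to $\lceil d^\epsilon n_*\rceil$ samples, proves the claim. □

### D.2 Proof of Theorem 3.4(ii)

**Lemma D.1.** Let $\Xi=D+\log d$. If $t\le s\sqrt b/\Xi$, some prior on $\mathcal K_{s,b}$ has $c_D(\pi,t)\le C\Xi(1+t)/d$. If $t\le sb$, some prior on $\mathcal K_{s,b}$ has $c_D(\pi,t)\le C\Xi(1+t)/(sb)$. Here $C$ is absolute.

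*Proof.* The argument is in §D.3. □

Choose $t$ at which the ratio defining $n_*$ is at least $n_*/2$. The ratio increases up to $t_0$, so we may take $t\ge t_0$. Apply Lemma D.1 at $t'=td^{-\eta}$. It gives a prior with $c_D(\pi,t')\le C\Xi d^{-\eta}c_*(t)$.

Thus $\bar c=c_D(\pi,t')\vee1/t'$ satisfies
$$\bar c\le d^{-\eta/2},\qquad\bar c\le d^\eta\big(c_*(t)\vee1/t\big).$$
The assumption on the spectrum gives $\Lambda_D(x)\le C\Lambda_K(x)$ for $x\le1/2$. So the failure probability in Proposition 3.1, applied at $t'$, is at most $d^{-\epsilon+K\eta+o(1)}+1/d=o(1)$. Its conclusion is $\mathrm{Ov}_D(\pi)\le d^{-\eta/2+o(1)}$. □

### D.3 Proof of Lemma D.1

Take $r=\lfloor p/s\rfloor$ in the first case and $r=1$ in the second. Form $s$ disjoint classes of $r$ groups each. The prior picks one uniform group from each class and fills it with independent entries $\pm(sb)^{-1/2}$.

Let $a=\sqrt{t/(sb)}\le1$. Under the posterior, the classes are independent. Within its class, group $j$ is chosen with probability $w_j\propto e^{U_j}$, where $U_j=\sum_{l\in j}\log\cosh(aV_l)$. Given this choice, the signs are independent with means $\tanh(aV_l)$.

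We claim that, for each $\beta$ in the support, the event
$$\max_lV_l^2\le C\Xi,\qquad\max_jw_j\le C/r\tag{D.1}$$
fails with probability at most $e^{-10\Xi}$. The first condition is a Gaussian tail bound, and the second is trivial if $r=1$.

In the first case, $a^2\sqrt b\,\Xi\le1$. Since $0\le\log\cosh(ax)\le a^2x^2/2$, Bernstein's inequality gives $|U_j-\mathbb EU_j|\le Ca^2\sqrt b\,\Xi\le C$ for all $j$, with the required probability. The function $x\mapsto\mathbb E\log\cosh(a(g_1+x))$ is even and has second derivative at most $a^2$. So the means $\mathbb EU_j$ differ by at most $ba^4\le1$. This proves the claim.

On (D.1), the posterior mean $\mu$ satisfies $\|\mu\|^2\le Ca^2\Xi/r$. The posterior second moment is at most $\mu\mu^\top$ plus a matrix that is block diagonal over the groups. Each block has operator norm at most $w_j(1+Cba^2\Xi)/(sb)$. Hence
$$\mathbb E[\beta\beta^\top\mid V]\preceq\frac{C\Xi(1+t)}{rsb}\,I.$$

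To handle the complement of (D.1), condition on $\beta$ and use (1.3). The complement contributes at most $3^De^{-5\Xi}\,\mathbb E\|G\|^2\le\mathbb E\|G\|^2/d$ to $\mathbb E\langle G,\beta\rangle^2$. Finally, $rsb\ge d/2$ in the first case. □

### D.4 Derivation of (3.1) and (3.2)

Up to a factor $K$, we have $n_*=\sup_t\min_{k\le K}f_k(t)$, where
$$f_k(t)=\frac{t}{\lambda_k^2\,(c_*(t)\vee1/t)^{k-1}}.$$
For $t\le t_0$, each $f_k(t)=t^k/\lambda_k^2$ is increasing.

Let $b=1$ and $s>\sqrt d$. On $[\sqrt d,s]$, the function $f_1(t)=t/\lambda_1^2$ increases, while $f_k(t)=d^{k-1}t^{2-k}/\lambda_k^2$ is nonincreasing for $k\ge2$. So the supremum is the smallest of $f_1(s)$, the values $f_k(\sqrt d)$ for $k\ge2$, and the values at which the expressions for $f_1$ and $f_k$ cross. This is (3.1).

If $b=1$ and $s\le\sqrt d$, the supremum is at $t=s$. Each crossing value is at least $(\sqrt d/\lambda_1^2)\wedge(d^{k/2}/\lambda_k^2)$, so the last term of (3.1) is redundant and (3.1) holds again.

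For (3.2), take $K=2$ and note that $t_0=s\sqrt b$. The ratio defining $n_*$ is nondecreasing on both $(0,t_0]$ and $(t_0,sb]$. Its values at $t_0$ and $sb$ give the two terms of (3.2). □
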